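# Characterising the Rate of Convergence of Finite Imprecise Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

It is known exactly when the iterates of the upper transition operator of a finite imprecise Markov chain converge. We determine how fast they do so, for arbitrary credal sets. The answer is asymmetric: the iterates of a convergent operator exceed their limit by at most a geometrically small amount, but they can approach it from below arbitrarily slowly. Our main result identifies the time needed to reach a given accuracy with an integral of exit times of precise Markov chains, up to an additive logarithm and constant factors in time and accuracy. It holds for aperiodic operators, both for each function and in the worst case, and every operator has an aperiodic power. We also characterise geometric convergence, and obtain exact power laws for semialgebraic credal sets.

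## 1 INTRODUCTION

In an imprecise Markov chain, the transition probabilities out of each state are only known to lie in a set [De Cooman et al., 2009]. Tight upper bounds on expectations at time $n$ are given by the iterates $\overline{\mathrm T}^nf$ of an upper transition operator $\overline{\mathrm T}$. De Bock et al. [2025] gave a sufficient condition for these iterates to converge, and De Bock et al. [2026] a necessary and sufficient one. The latter rests on 'almost accessibility': a curved credal set can allow a transition at a cost that is positive, but negligible compared to the probability of that transition.

To replace an iterate by its limit, one also needs a rate. Convergence is known to be geometric for ergodic operators [Hermans and De Cooman, 2012, Škulj and Hable, 2013] and for finitely generated ones [Schweitzer and Federgruen, 1979, Lins, 2022, Theorem 4.2]. For curved sets there are polynomial bounds on other quantities, namely time averages [Bolte et al., 2015] and gain estimators [Wang and Atia, 2026]. These results do not determine the rate of the iterates in the cases for which almost accessibility was introduced.

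We determine this rate for arbitrary credal sets on a finite state space.

- A convergent operator overshoots its limit by at most a geometrically small amount, uniformly over $0\le f\le1$ (Theorem 2).
- For an aperiodic operator, the error in each state is either geometrically small or asymptotic to a sequence that depends on $f$ only through its limit and one set of states (Theorem 6). Every operator has an aperiodic power.
- Our main result, Theorem 9, says that an aperiodic operator needs a time of order $\int_\varepsilon^1\theta(s)\,\mathrm ds/s$ to reach accuracy $\varepsilon$, up to an additive $\ln(1/\varepsilon)$ and a constant factor in $\varepsilon$. Here $\theta(s)$ is the least expected time in which a precise chain can leave that set of states at a cost of at most $s$.

Among the consequences, every operator that meets the condition of De Bock et al. [2026] but not that of De Bock et al. [2025] converges more slowly than geometrically for some $f$.

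Several ingredients are borrowed. The integral resembles the profile bounds of Lovász and Kannan [1999] and Goel et al. [2006] for precise chains, although our variable is a cost and not the size of a set. Pigeonhole arguments on subsets are classical for products of stochastic matrices [Paz, 1971]. So are least superharmonic majorants in gambling theory [Dubins and Savage, 1965], multiplicative comparisons for concave maps [Lemmens and Nussbaum, 2012], and Puiseux series in dynamic programming [Bewley and Kohlberg, 1976].

Section 2 fixes the setting. Sections 3 and 4 treat convergence from above and from below, and Section 5 draws the consequences. All proofs are given in the Supplementary Material.

## 2 IMPRECISE MARKOV CHAINS

Let $\mathcal X$ be a state space with $d<\infty$ elements. Its non-empty subsets are called *classes*, $\mathbb I_A$ is the indicator of $A$, and $\|\cdot\|$ is the supremum norm. A sequence is *geometrically small* if it is $O(\rho^n)$ for some $\rho<1$.

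### 2.1 UPPER TRANSITION OPERATORS

For each state $x$, let $\mathcal M^x$ be a *credal set*: a non-empty, closed and convex set of probability mass functions on $\mathcal X$. A transition matrix $P$ is *compatible* if $P(x,\cdot)\in\mathcal M^x$ for all $x$. The upper and lower transition operators are

$$\overline{\mathrm T}f(x):=\max_{q\in\mathcal M^x}\mathrm E_q(f),\qquad \underline{\mathrm T}f(x):=\min_{q\in\mathcal M^x}\mathrm E_q(f).$$

Both are monotone and *constant additive*, meaning that they commute with the addition of constants. They are therefore non-expansive. Moreover, $\overline{\mathrm T}f-\overline{\mathrm T}g\ge\underline{\mathrm T}(f-g)$. Under epistemic irrelevance or complete independence, $\overline{\mathrm T}^nf(x)$ is the upper expectation of $f(X_n)$ given $X_0=x$.

The operator is *convergent* if $\overline{\mathrm T}^\infty f:=\lim_n\overline{\mathrm T}^nf$ exists for every $f$. This limit is a fixed point, so the distance to it is non-increasing in $n$. We study

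$$t_f(\varepsilon):=\min\{n\ge0:\|\overline{\mathrm T}^nf-\overline{\mathrm T}^\infty f\|\le\varepsilon\},\qquad t_{\rm mix}(\varepsilon):=\sup_{0\le f\le1}t_f(\varepsilon).$$

The *mixing time* $t_{\rm mix}(\varepsilon)$ is finite, because pointwise convergence of non-expansive maps is uniform on compact sets.

**Example 1.** We use the running example of De Bock et al. [2026]. Let $\mathcal X=\{\mathsf R,\mathsf G,\mathsf B\}$ and $q_\epsilon:=\epsilon^2\mathbb I_{\mathsf R}+\epsilon\mathbb I_{\mathsf G}+(1-\epsilon-\epsilon^2)\mathbb I_{\mathsf B}$. The credal sets of $\mathsf R$, $\mathsf G$ and $\mathsf B$ are the convex hulls of $\{\mathbb I_{\mathsf R}\}$, $\{\mathbb I_{\mathsf R}\}\cup\{q_\epsilon:0\le\epsilon\le\frac12\}$ and $\{\mathbb I_{\mathsf R},\mathbb I_{\mathsf G}\}$. This operator is convergent, but neither ergodic nor finitely generated.

### 2.2 END COMPONENTS AND APERIODICITY

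The following notion is standard for Markov decision processes [de Alfaro, 1997].

**Definition 1.** A class $C$ is an *end component* if there are $q_x\in\mathcal M^x$, $x\in C$, that are concentrated on $C$ and form an irreducible matrix on $C$.

Averaging rows shows that the union of two intersecting end components is an end component. The maximal ones are therefore disjoint. For each maximal end component $C$, fix such a matrix $P_C$ whose rows have the largest possible supports. Every fixed point $v$ of $\overline{\mathrm T}$ is constant on $C$, because $P_Cv\le v$ on $C$.

The *period* $p$ of $\overline{\mathrm T}$ is the least common multiple of the periods of the matrices $P_C$. We call $\overline{\mathrm T}$ *aperiodic* if $p=1$.

The maximal end components and $p$ are the critical classes and the cyclicity of Akian and Gaubert [2003]. We use two of their results. First, aperiodic operators are convergent (their Theorem 1.1). Second, the critical graph of a power is the corresponding power of the critical graph (their Theorem 4.1), so $\overline{\mathrm T}^p$ is aperiodic. For a convergent operator, passing to $\overline{\mathrm T}^p$ replaces $t_f(\varepsilon)$ by $\lceil t_f(\varepsilon)/p\rceil$. It is therefore enough to find the rate of aperiodic operators.

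Aperiodicity is exactly the sufficient condition of De Bock et al. [2025, Theorem 4.1]. Indeed, the maximal communication classes of the upper accessibility graph are maximal end components. Any other maximal end component lies among the states from which these are not lower reachable, and is a maximal end component of the operator cut to those states. By induction, the classes that their condition requires to be regular are the maximal end components.

**Example 2.** In the running example, the maximal end components are $\{\mathsf R\}$ and $\{\mathsf G,\mathsf B\}$, and $p=2$.

## 3 CONVERGENCE FROM ABOVE

Let $\beta\in\,]0,1]$ be the smallest positive number of the form $\underline{\mathrm T}\mathbb I_B(x)$, and put

$$m:=2^d-1,\qquad \omega_n:=(1-\beta^m)^{\lfloor n/m\rfloor}.$$

**Theorem 2.** *If $\overline{\mathrm T}$ is convergent, then for all $f\in\mathbb R^{\mathcal X}$ and $n\ge0$,*

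$$\overline{\mathrm T}^nf\le\overline{\mathrm T}^\infty f+\omega_n(\max f-\min f).$$

By the minimax theorem, this has a probabilistic reading. Take any process that starts in $x$ and whose transitions are compatible with the credal sets. Then the distribution of $X_n$ is within total variation distance $\omega_n$ of the credal set of $\overline{\mathrm T}^\infty$ at $x$. What can be slow is for these distributions to fill out that set.

The same argument approximates the limit at a geometric rate. Suppose that $\overline{\mathrm T}$ is aperiodic, and choose $N$ and $\delta>0$ such that all entries of all $P_C^N$ are at least $\delta$. Let $\overline{\mathrm T}_C$ be the upper transition operator on $\mathbb R^C$ that only uses the $q\in\mathcal M^x$ with $q(C)=1$. Then $\overline{\mathrm T}_C^N$ multiplies $\max g-\min g$ by at most $1-\delta$. Hence $\overline{\mathrm T}_C^kg$ converges to a constant $\overline{\mathrm E}_C(g)$, and for $0\le g\le1$,

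$$\overline{\mathrm T}^kg\ge\overline{\mathrm T}_C^kg\ge\overline{\mathrm E}_C(g)-(1-\delta)^{\lfloor k/N\rfloor}\quad\text{on }C.\tag{1}$$

Restrictions of functions to $C$ are left implicit.

**Proposition 3.** *Let $\overline{\mathrm T}$ be aperiodic and $0\le f\le1$. Let $\phi_n$ equal $\overline{\mathrm E}_C(\overline{\mathrm T}^nf)$ on each maximal end component $C$, and $0$ elsewhere. As $k\to\infty$, $\overline{\mathrm T}^k\phi_n$ increases to a fixed point $w_n$, and*

$$w_n\le\overline{\mathrm T}^\infty f\le w_n+\omega_n.$$

The function $w_n$ is the least $w\ge\phi_n$ with $\overline{\mathrm T}w\le w$, so it solves a convex programme in $d$ variables.

## 4 CONVERGENCE FROM BELOW

Fix a fixed point $v$ of $\overline{\mathrm T}$. The deficit $v-\overline{\mathrm T}^nf$ evolves under the operator $\mathrm Hu:=v-\overline{\mathrm T}(v-u)$. Explicitly,

$$\mathrm Hu(x)=\min_q\{c_x(q)+\mathrm E_q(u)\},\tag{2}$$

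where the *cost* $c_x(q)$ is $v(x)-\mathrm E_q(v)\ge0$ if $q\in\mathcal M^x$, and $+\infty$ otherwise. We call $q$ *free* at $x$ if $c_x(q)=0$.

### 4.1 ACCESSIBILITY RELATIVE TO A FIXED POINT

We distinguish two kinds of edges from $x$ to $y$.

- There is a *free edge* if some $q$ has $q(y)>0=c_x(q)$.
- There is an *almost free edge* if for every $\alpha>0$, some $q$ has $q(y)>\alpha c_x(q)$.

The second condition says that $\overline{\mathrm T}(\alpha v+\mathbb I_y)(x)>\alpha v(x)$ for all $\alpha>0$. This is the one-step relation of De Bock et al. [2026, Section 4.1], with a fixed point in place of their function $-\mathbb I_{A^{\rm c}}$.

**Definition 4.** A possibly empty set $A\subseteq\mathcal X$ is *recoverable* for $v$ if

R1. every $x\in A^{\rm c}$ has a free $q$ with $q(A)=0$;

R2. from every $x\in A$, a path of almost free edges leads to $A^{\rm c}$.

Throughout, we write

$$b_n:=\mathrm H^n\mathbb I_A=v-\overline{\mathrm T}^n(v-\mathbb I_A).$$

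**Lemma 5.** *The set $A$ is recoverable if and only if $(b_n)_{n\ge0}$ is non-increasing with limit $0$.*

**Example 3.** Take $v=\mathbb I_{\{\mathsf G,\mathsf B\}}$. The edge from $\mathsf G$ to itself is almost free but not free. For the aperiodic operator $\overline{\mathrm T}^2$ and $0\le s\le1$, we find $\mathrm H(s\mathbb I_{\mathsf B})=h(s)\mathbb I_{\mathsf B}$, where

$$h(s)=\min_{0\le\epsilon\le1/2}\{\epsilon^2+(1-\epsilon-\epsilon^2)s\}.$$

We have $h(s)<s$ for $s>0$, and $h(s)=s-s^2/(4-4s)$ for $s\le\frac12$. So $\{\mathsf B\}$ is recoverable and $b_k(\mathsf B)\sim4/k$. Hence the upper probability of $X_n=\mathsf G$ given $X_0=\mathsf B$ is $1$ for odd $n$, and $1-(8+o(1))/n$ for even $n$.

### 4.2 SLOW STATES

The sequences $b_n$ account for all slow convergence.

**Theorem 6.** *Let $\overline{\mathrm T}$ be aperiodic, $f\in\mathbb R^{\mathcal X}$ and $v:=\overline{\mathrm T}^\infty f$. There is a set $A$, recoverable for $v$, such that*

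*(i) for $x\notin A$, the error $v(x)-\overline{\mathrm T}^nf(x)$ is geometrically small;*

*(ii) for $x\in A$, we have $b_n(x)>0$ for all $n$, and*

$$\frac{v(x)-\overline{\mathrm T}^nf(x)}{b_n(x)}\to1,\qquad\frac{b_{n+1}(x)}{b_n(x)}\to1.$$

The two alternatives exclude each other, so $A$ is unique. We call it the *slow set* of $f$. Two functions with the same limit and the same slow set thus have the same leading error term on that set, including its constant.

### 4.3 STATING THE RATE

It remains to find the rate of $b_n$. It is governed by the trade-off between time and cost for precise, time-homogeneous chains.

**Definition 7.** Let $A\ne\emptyset$ be recoverable for $v$, and let $\tau$ be the first time that the chain is outside $A$. For $s\in\,]0,1]$, the *exit profile* $\theta_{v,A}(s)$ is the infimum of $\max_{x\in A}\mathrm E_P(\tau\mid X_0=x)$ over all transition matrices $P$ such that

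$$\mathrm E_P\Big(\sum_{k<\tau}c_{X_k}\big(P(X_k,\cdot)\big)\Bigm|X_0=x\Big)\le s\quad\text{for all }x\in A.\tag{3}$$

We put $\theta_{v,\emptyset}:=1$, and

$$I_{v,A}(\varepsilon):=\int_\varepsilon^1\frac{\theta_{v,A}(s)}{s}\,\mathrm ds.$$

The profile is non-increasing and at least $1$. For a compatible $P$ with finite exit time, the left side of (3) telescopes to $v(x)-\mathrm E_P(v(X_\tau)\mid X_0=x)$.

**Proposition 8.** *Let $A\neq\emptyset$ be recoverable for $v$, and let $t(\varepsilon):=\min\{n:\|b_n\|\le\varepsilon\}$. Then $\theta_{v,A}$ is finite, and for $0<\varepsilon\le1/(2d)$,*

$$\frac{I_{v,A}(2d\varepsilon)-2d\ln(1/\varepsilon)}{2d^2\ln(2d)}\le t(\varepsilon)\le8\,I_{v,A}(\varepsilon/8).$$

For non-increasing functions $\varphi$ and $\psi$ of $\varepsilon$, write $\varphi\approx\psi$ if there is some $K\ge1$ such that $\varphi(\varepsilon)\le K\psi(\varepsilon/K)$ and $\psi(\varepsilon)\le K\varphi(\varepsilon/K)$ for all small $\varepsilon$.

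**Theorem 9.** *Let $\overline{\mathrm T}$ be an aperiodic upper transition operator.*

*(i) For every function $f$, with limit $v$ and slow set $A$,*

$$t_f(\varepsilon)+\ln(1/\varepsilon)\approx I_{v,A}(\varepsilon).$$

*(ii) With the supremum taken over all fixed points $0\le v\le1$ and all sets $A$ that are recoverable for $v$,*

$$t_{\rm mix}(\varepsilon)+\ln(1/\varepsilon)\approx\sup_{v,A}I_{v,A}(\varepsilon).$$

The logarithm on the left matters only when convergence is at least geometric. The right side of (ii) does not involve iterates of $\overline{\mathrm T}$. In (i), the pair $(v,A)$ is defined through the iterates of $f$, and we claim no finite procedure for finding it.

**Example 4.** Continue Example 3, with $A=\{\mathsf B\}$. The credal set of $\overline{\mathrm T}^2$ at $\mathsf B$ is $\mathcal M^{\mathsf G}$, whose elements satisfy $q(\mathsf G)^2\le q(\mathsf R)$. For $s\le\frac12$, (3) forces $q(\mathsf R)\le2s\,q(\mathsf G)$, so the exit probability is at most $4s$. On the other hand, $q_s$ satisfies (3). Hence $1/(4s)\le\theta_{v,A}(s)\le1/s$, and $I_{v,A}(\varepsilon)\approx1/\varepsilon$, in agreement with Example 3.

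## 5 CONSEQUENCES

### 5.1 GEOMETRIC CONVERGENCE

Whether convergence is geometric depends on whether free edges can do the work of almost free ones.

**Theorem 10.** *Let $\overline{\mathrm T}$ be convergent.*

*(i) The error $\|\overline{\mathrm T}^nf-\overline{\mathrm T}^\infty f\|$ is geometrically small for every $f$ if and only if $\overline{\mathrm T}$ is aperiodic and, for every fixed point $v$ and recoverable set $A$, a path of free edges leads from each $x\in A$ to $A^{\rm c}$.*

*(ii) We have $t_{\rm mix}(\varepsilon)=O(\ln(1/\varepsilon))$ if and only if $\overline{\mathrm T}$ is aperiodic and the profiles $\theta_{v,A}$ with $0\le v\le1$ have a common bound.*

In particular, if a periodic end component is made to converge by almost accessibility, then some function converges more slowly than any geometric sequence.

### 5.2 POWER LAWS

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. Examples are polytopes, Euclidean, $\chi^2$ and Hellinger balls, and the credal sets of the running example.

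**Theorem 11.** *Suppose that all credal sets are semialgebraic, and let $p$ be the period of $\overline{\mathrm T}$.*

*(i) Fix $f$, a state $x$ and $0\le i<p$, and let $v:=\lim_k\overline{\mathrm T}^{pk+i}f$. Along $n=pk+i$, the error $v(x)-\overline{\mathrm T}^nf(x)$ is either geometrically small or asymptotic to $cn^{-\gamma}$, for some $c>0$ and rational $\gamma>0$.*

*(ii) If $\overline{\mathrm T}$ is convergent, then $\sup_{0\le f\le1}\|\overline{\mathrm T}^nf-\overline{\mathrm T}^\infty f\|$ is either geometrically small or lies between two positive multiples of $n^{-\gamma}$, for some rational $\gamma>0$.*

Logarithmic factors and irrational exponents therefore do not occur in these polynomial rates. The proof of (i) obtains $\gamma$ and $c$ from two nonlinear eigenvalue problems.

### 5.3 ADDING REWARDS

The results on individual functions do not need positive homogeneity. Let $\mathrm F$ be a monotone, convex and constant additive operator on $\mathbb R^{\mathcal X}$, such as the Bellman operator of a finite-state Markov decision process with arbitrary action sets and bounded rewards. Suppose that $\mathrm Fh=h+g$ for some function $h$ and constant $g$. After subtracting $g$ and taking a power, $\mathrm F$ has a fixed point and has cyclicity one in the sense of Akian and Gaubert [2003].

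**Theorem 12.** *Let $\mathrm F$ be monotone, convex and constant additive, with a fixed point and cyclicity one. For a fixed point $v$, put $\mathrm Hu:=v-\mathrm F(v-u)$ and $c_x(q):=\sup_u\{\mathrm Hu(x)-\mathrm E_q(u)\}$. Then Lemma 5, Theorem 6, Proposition 8 and Theorem 9(i) hold for $\mathrm F$. If $\mathrm F$ is semialgebraic, so does Theorem 11(i), with $p=1$.*

This gives the rate of undiscounted value iteration whenever the optimality equation has a solution with constant gain.

### 5.4 THE RATES THAT OCCUR

By Theorem 9(i), every convergent operator satisfies $t_f(\varepsilon)+\ln(1/\varepsilon)\approx\int_\varepsilon^1\theta_0(s)\,\mathrm ds/s$ for some non-increasing $\theta_0\colon\,]0,1]\to[1,\infty[$. The closing example shows that every such $\theta_0$ occurs, already on three states.

**Example 5.** Let $\mathsf G$ and $\mathsf R$ be absorbing. Let the credal set of a third state $\mathsf S$ be the closed convex hull of $\mathbb I_{\mathsf S}$ and the mass functions

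$$\Big(1-\frac1{\theta_0(s)}\Big)\mathbb I_{\mathsf S}+\frac{1-s}{\theta_0(s)}\mathbb I_{\mathsf G}+\frac{s}{\theta_0(s)}\mathbb I_{\mathsf R},\qquad0<s\le1.$$

Then $A=\{\mathsf S\}$ is recoverable for $v=1-\mathbb I_{\mathsf R}$, and $f:=\mathbb I_{\mathsf G}$ equals $v-\mathbb I_A$. The displayed mass function has expected exit time $\theta_0(s)$ and total cost $s$, so $\theta_{v,A}(s)\le\theta_0(s)$.

Conversely, fix $s\le\frac12$. The linear inequality

$$1-q(\mathsf S)\le\frac1{\theta_0(2s)}+\frac{q(\mathsf R)}{2s}$$

holds for all the generating mass functions, hence on the whole credal set. Condition (3) gives $q(\mathsf R)\le s(1-q(\mathsf S))$, so $\theta_{v,A}(s)\ge\theta_0(2s)/2$. Proposition 8 now yields the claim.

The choices $\theta_0(s)=1+\ln(1/s)$, $s^{-1/\gamma}$ and $e^{1/s}$ give errors $\exp(-\Theta(\sqrt n))$, $\Theta(n^{-\gamma})$ and $\Theta(1/\ln n)$, respectively.

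---

# Supplementary Material

Appendix A deals with convergence from above and Appendix B with slow states. Appendix C proves Theorem 9, and Appendix D proves the results of Section 5.

Call $\mathrm H$ a *deficit operator* if it is monotone, concave and constant additive, with $\mathrm H0=0$. The operators of Section 4 are examples, and $v=0$ gives $\underline{\mathrm T}$. By Fenchel duality, every deficit operator has the form (2), with convex and lower semicontinuous costs $c_x$ from the probability simplex to $[0,+\infty]$. Concavity and $\mathrm H0=0$ give

$$\mathrm H(su)\ge s\,\mathrm Hu\quad(0\le s\le1),\qquad\mathrm H(su)\le s\,\mathrm Hu\quad(s\ge1).\tag{4}$$

## A PROOFS REGARDING CONVERGENCE FROM ABOVE

**Lemma 13.** *Let $\mathrm H$ be a deficit operator, and let $\beta$ be the smallest positive number of the form $\mathrm H\mathbb I_B(x)$. Let $0<M\le1$, and let $a_0,\dots,a_m\ge0$ be functions with $a_{j+1}\ge\mathrm Ha_j$ and $\min a_m<\beta^mM$. Then there are $j<m$, $k\ge1$ and a class $B$ such that $a_j<M$ on $B$ and $\mathrm H^k\mathbb I_{B^{\rm c}}\le\mathbb I_{B^{\rm c}}$.*

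*Proof.* Let $B_j:=\{x:a_j(x)<\beta^jM\}$. Then $a_j\ge\beta^jM\,\mathbb I_{B_j^{\rm c}}$, so (4) gives $a_{j+1}\ge\beta^jM\,\mathrm H\mathbb I_{B_j^{\rm c}}$. On $B_{j+1}$, the function $\mathrm H\mathbb I_{B_j^{\rm c}}$ is therefore less than $\beta$, and hence zero. That is,

$$\mathrm H\mathbb I_{B_j^{\rm c}}\le\mathbb I_{B_{j+1}^{\rm c}}.$$

Since $B_m\ne\emptyset$ and $\mathrm H1=1$, none of the $2^d$ sets $B_0,\dots,B_m$ is empty. So $B_j=B_{j+k}$ for some $k\ge1$, and we take $B:=B_j$. □

**Lemma 14.** *Let $0\le f\le1$, let $w\ge0$ be a fixed point of $\overline{\mathrm T}$, and suppose that $\max(\overline{\mathrm T}^nf-w)>\omega_n$. Then there are $l\le n$, compatible matrices $P_1,\dots,P_k$ and a mass function $\pi=\pi P_1\cdots P_k$ such that $\overline{\mathrm T}^lf>w$ on the support of $\pi$.*

*Proof.* The numbers $M_i:=\max(\overline{\mathrm T}^if-w)$ are non-increasing, with $M_0\le1$ and $M_n>\omega_n$. So there is some $i\le n-m$ with $M_i>0$ and $M_{i+m}>(1-\beta^m)M_i$.

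Let $a_j:=M_i+w-\overline{\mathrm T}^{i+j}f\ge0$. Since $w=\overline{\mathrm T}w$, we have $a_{j+1}\ge\underline{\mathrm T}a_j$. Also $\min a_m<\beta^mM_i$. Lemma 13, applied to $\underline{\mathrm T}$, gives $l\le n$, $k\ge1$ and a class $B$ on which $\overline{\mathrm T}^lf>w$ and $\underline{\mathrm T}^k\mathbb I_{B^{\rm c}}=0$.

Choosing minimising rows at each step gives compatible matrices with $P_1\cdots P_k\mathbb I_{B^{\rm c}}=\underline{\mathrm T}^k\mathbb I_{B^{\rm c}}$. The class $B$ is closed for this product, so it carries a stationary mass function $\pi$. □

*Proof of Theorem 2.* We may assume that $0\le f\le1$. If the bound fails, apply Lemma 14 with $w:=\overline{\mathrm T}^\infty f$. For every $g$ we have $\overline{\mathrm T}^kg\ge P_1\cdots P_kg$, and so $\mathrm E_\pi(\overline{\mathrm T}^kg)\ge\mathrm E_\pi(g)$. It follows that

$$\mathrm E_\pi(\overline{\mathrm T}^{l+jk}f)\ge\mathrm E_\pi(\overline{\mathrm T}^lf)>\mathrm E_\pi(w)\quad\text{for all }j\ge0.$$

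This contradicts convergence to $w$. □

*Proof of Proposition 3.* Using the rows of the matrices $P_C$ shows that $\overline{\mathrm T}\phi_n\ge\phi_n$. So $\overline{\mathrm T}^k\phi_n$ increases to a fixed point $w_n$, with $0\le w_n\le1$. By (1), $\overline{\mathrm T}^\infty f\ge\phi_n$, and hence $\overline{\mathrm T}^\infty f\ge w_n$. Also, $\phi_n$ is non-decreasing in $n$, since $\overline{\mathrm E}_C(\overline{\mathrm T}g)\ge\overline{\mathrm E}_C(\overline{\mathrm T}_Cg)=\overline{\mathrm E}_C(g)$.

For the upper bound it suffices to show that $\overline{\mathrm T}^nf\le w_n+\omega_n$. Suppose not, and apply Lemma 14 with $w:=w_n$. Put $\pi_i:=\pi P_1\cdots P_i$ and $\bar\pi:=\sum_{i=0}^{k-1}\pi_i$. For $y$ in the support of $\bar\pi$, define

$$\bar P(y,\cdot):=\sum_{i=0}^{k-1}\frac{\pi_i(y)}{\bar\pi(y)}P_{i+1}(y,\cdot)\in\mathcal M^y.$$

Then $\bar\pi\bar P=\bar\pi$. The support of $\bar\pi$ is therefore a union of recurrent classes of $\bar P$, each of which is an end component.

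Take $x$ with $\pi(x)>0$, and let $C$ be the maximal end component that contains it. Consider the chain that starts in $x$ and uses $P_1,\dots,P_k$ cyclically. At time $i$ it lies in the support of $\pi_{i\bmod k}$. It thus follows only edges of $\bar P$, and never leaves $C$. At multiples of $k$ it lies in the support of $\pi$. Since $w_n$ is constant on $C$,

$$\phi_l(x)=\lim_j\overline{\mathrm T}_C^{jk}(\overline{\mathrm T}^lf)(x)\ge\min\{\overline{\mathrm T}^lf(y):y\in C,\ \pi(y)>0\}>w_n(x).$$

This contradicts $w_n\ge\phi_n\ge\phi_l$. □

## B PROOFS REGARDING SLOW STATES

In this appendix, $\mathrm H$ is an arbitrary deficit operator.

*Proof of Lemma 5.* By (2), (R1) is equivalent to $\mathrm H\mathbb I_A\le\mathbb I_A$, and hence to $(b_n)$ being non-increasing. Assume this. Then $b_n$ decreases to a fixed point $b\ge0$ that vanishes on $A^{\rm c}$.

Suppose that (R2) holds and $b\ne0$. The set where $b$ is maximal lies in $A$, so some almost free edge, say from $x$ to $y$, leaves it. Put $s:=\max b-b(y)>0$, and take $q$ with $s\,q(y)>c_x(q)$. Then

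$$b(x)=\mathrm Hb(x)\le c_x(q)+\max b-s\,q(y)<\max b,$$

a contradiction.

Suppose that (R2) fails. Then no almost free edge leaves some class $B\subseteq A$. So there is an $\alpha\ge1$ with $q(B^{\rm c})\le\alpha c_x(q)$ for all $x\in B$ and all $q$. By (2), $\mathrm H(\mathbb I_B/\alpha)\ge\mathbb I_B/\alpha$. Hence $b\ge\mathbb I_B/\alpha$. □

**Lemma 15.** *Let $x\in\mathcal X$ and $A,B\subseteq\mathcal X$. Suppose that $q(B)=1$ whenever $q$ is free at $x$ and $q(A)=0$. Then for each $\lambda\in\,]0,1[$ there is a $K\ge1$ such that*

$$q(B)+K\big(c_x(q)+q(A)\big)\ge1-\lambda\quad\text{for all }q.$$

*If $A=\emptyset$, it follows that $\mathrm H(s\mathbb I_B)(x)\ge(1-\lambda)s$ for $0\le s\le1/K$.*

*Proof.* On the compact set where $q(B)\le1-\lambda$, the lower semicontinuous function $c_x(q)+q(A)$ is positive. It is therefore bounded away from zero there. The last assertion follows from (2). □

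The only consequence of aperiodicity that we need is the following.

AP. Every class that carries an irreducible matrix with free rows is contained in a class that carries an irreducible and aperiodic matrix with free rows.

**Proposition 16.** *Let $\mathrm H$ satisfy (AP), and suppose that $u_n:=\mathrm H^nu_0\to0$. Then there is a recoverable set $A$ such that $u_n$ is geometrically small on $A^{\rm c}$, while on $A$ we have $b_n>0$, $b_{n+1}/b_n\to1$ and $u_n/b_n\to1$.*

*Proof. Step 1: the negative part of $u_n$ is geometrically small.* The numbers $M_i:=\max(-u_i)$ decrease to $0$. Let $\beta$ be as in Lemma 13, and suppose that $0<M_i\le1$ and $M_{i+m}>(1-\beta^m)M_i$. Applied to $a_j:=M_i+u_{i+j}$, that lemma gives $l$, $k$ and a class $B$ with $u_l<0$ on $B$ and $\mathrm H^k\mathbb I_{B^{\rm c}}\le\mathbb I_{B^{\rm c}}$.

Choose $s>0$ and $K\ge1$ with $u_l\le-s+K\mathbb I_{B^{\rm c}}$. By (4), every $u_{l+jk}$ satisfies the same inequality, which contradicts $u_n\to0$. So $M_{i+m}\le(1-\beta^m)M_i$ for all large $i$, and $M_n=O(\rho_0^n)$ for some $\rho_0\in\,]0,1[$.

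*Step 2: the set $A$.* Let $A$ be the set of states $x$ such that $\rho^{-n}u_n(x)\to+\infty$ for every $\rho\in\,]0,1[$. Put $\mu_n:=\min(\{1\}\cup\{u_n(x):x\in A\})$. Then $\rho^{-n}\mu_n\to+\infty$ for every such $\rho$.

For large $n$ we have $u_n\ge\mu_n\mathbb I_A-M_n$, so (4) gives $u_{n+1}\ge\mu_n\mathrm H\mathbb I_A-M_n$. Every state with $\mathrm H\mathbb I_A(x)>0$ therefore belongs to $A$. This proves (R1).

*Step 3: $u_n$ is geometrically small on $A^{\rm c}$.* By Step 1, an upper bound suffices. For $x\in A^{\rm c}$, the free $q$ with $q(A)=0$ form a non-empty convex set. Let $P(x,\cdot)$ be one with the largest support. Then $u_{n+1}\le Pu_n$ on $A^{\rm c}$. The transient block of $P$ has spectral radius less than one, so it is enough to treat a recurrent class $C$ of $P$.

By (AP), there are a class $C'\supseteq C$, an integer $N'$ and some $\delta'>0$ such that

$$\max_{C'}u_{n+N'}\le(1-\delta')\max_{C'}u_n+\delta'\min_Cu_n.$$

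It thus suffices to find $\rho<1$ with $\min_Cu_n\le\rho^n$ for all large $n$. Suppose that there is none.

Fix $\rho\in\,]\rho_0,1[$ and put $\lambda:=(1-\rho)/2$. By the choice of $P$, Lemma 15 applies to every $x\in C$, with $B=C$. Let $K$ be the largest of the resulting constants. For all large $n$, we have $K\rho^n\le\mu_n\le1$ and $M_n\le\lambda\rho^n$.

Suppose that $\min_Cu_n\ge\rho^n$ for such an $n$. Then $u_n\ge\rho^n\mathbb I_C+\mu_n\mathbb I_A-M_n$. For $x\in C$ and every $q$, it follows that

$$c_x(q)+\mathrm E_q(u_n)\ge\rho^n\big[q(C)+K(c_x(q)+q(A))\big]-M_n\ge(1-2\lambda)\rho^n=\rho^{n+1}.$$

So $\min_Cu_{n+1}\ge\rho^{n+1}$. By assumption, $\min_Cu_n\ge\rho^n$ infinitely often, and therefore for all large $n$. As $\rho\in\,]\rho_0,1[$ was arbitrary, $C\subseteq A$. This is a contradiction.

*Step 4: comparison with $b_n$.* If $A=\emptyset$, we are done. Otherwise, put $\bar u_n:=\mathbb I_Au_n$. For large $n$, $\mu_n\mathbb I_A\le\bar u_n\le\mathbb I_A$, so $\mathrm H\bar u_n$ vanishes on $A^{\rm c}$.

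On $A$ we have $|\mathrm H\bar u_n-u_{n+1}|\le\|u_n-\bar u_n\|$. By Steps 2 and 3, this remains geometrically small after division by $\mu_{n+1}$. Hence there is a summable sequence $\xi_n\ge0$ such that, for large $n$,

$$e^{-\xi_n}\bar u_{n+1}\le\mathrm H\bar u_n\le e^{\xi_n}\bar u_{n+1}.$$

Put $\zeta_n:=\sum_{i\ge n}\xi_i$. Induction with (4) gives, for large $n$ and all $k$,

$$e^{-\zeta_n}\bar u_{n+k}\le\mathrm H^k\bar u_n\le e^{\zeta_n}\bar u_{n+k},\qquad\mu_nb_k\le\mathrm H^k\bar u_n\le b_k.\tag{5}$$

So $b_k\to0$, and $A$ is recoverable by Lemma 5. Also, on $A$ we have $b_k>0$ and $\rho^{-k}b_k\to+\infty$ for every $\rho\in\,]0,1[$.

*Step 5: the ratios.* Let $r_k:=\min_Ab_{k+1}/b_k\le1$. Applying $\mathrm H$ to $b_{k+1}\ge r_kb_k$ and using (4) shows that $r_k$ increases to some $r\le1$. No coordinate of $b_k$ increases with $k$, so $\prod_{x\in A}b_k(x)\le r^k$. By Step 4, $r=1$. Thus $b_{k+1}/b_k\to1$ on $A$.

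Fix a large $n$, and choose $j$ with $b_j\le\bar u_n$. Then $b_{j+k}\le\mathrm H^k\bar u_n\le b_k$, so $\mathrm H^k\bar u_n/b_{n+k}\to1$ on $A$. By (5), for $x\in A$ all limit points of $u_k(x)/b_k(x)$ lie in $[e^{-\zeta_n},e^{\zeta_n}]$. Now let $n\to\infty$. □

*Proof of Theorem 6.* A class that carries an irreducible matrix with free rows is an end component, so it lies in a maximal one $C$. The matrix $P_C$ is aperiodic, and its rows are free because $v$ is constant on $C$. So (AP) holds, and Proposition 16 applies to $u_0:=v-f$. □

## C PROOF FOR THEOREM 9

We first prove the two halves of Proposition 8, for an arbitrary deficit operator. Write $\theta$ and $I$ for $\theta_{v,A}$ and $I_{v,A}$. For a transition matrix $P$, let $P_A$ be its block on $A$, and let $c_P(x):=c_x(P(x,\cdot))$. The expected exit times are $\sum_{j\ge0}P_A^j1$, and the left side of (3) is $\sum_{j\ge0}P_A^jc_P$.

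### C.1 THE LOWER BOUND

The idea is that at each level $s$, some state is held up for a time of order $\theta(s)$. This state may depend on $s$.

Fix $s\in\,]0,1]$ and a finite $\vartheta\in[1,\theta(s)]$, and put $\eta:=s/\vartheta$. The map $g\mapsto\mathbb I_A\min\{s,\eta+\mathrm Hg\}$ is monotone and continuous. Iterating it from $0$ gives a fixed point $g$ with $0\le g\le s\mathbb I_A$ and $\mathrm Hg\ge g-\eta$.

We claim that $\max g=s$. Otherwise $g=\eta+\mathrm Hg$ on $A$, and the minimisers in (2) form a matrix $P$ with $g=\eta+c_P+P_Ag$ on $A$. Iterating gives

$$\sum_{j\ge0}P_A^j(\eta+c_P)\le g<s.$$

Then $P$ satisfies (3) and has expected exit times below $\vartheta$, contrary to $\vartheta\le\theta(s)$.

Since $A\ne\mathcal X$, the function $g$ takes the values $0$ and $s$. Two consecutive values of $g$ therefore differ by at least $s/d$. Let $a$ be the lower one, and put $h:=\max\{g-a,0\}$. The non-zero values of $h$ lie in $[s/d,s]$. Moreover,

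$$\mathrm Hh\ge\max\{\mathrm Hg-a,0\}\ge h-\eta,$$

so $\mathrm H^kh\ge h-k\eta$ for all $k$.

We have $b_0\ge h$ and $b_n\to0$. Let $n$ be the last time at which $b_n\ge h$, and take $x$ with $b_{n+1}(x)<h(x)$. For $1\le k\le\vartheta/(2d)$,

$$s>b_{n+k}(x)\ge h(x)-k\eta\ge\frac s{2d}.$$

Let $\nu(s)$ be the number of pairs $(j,y)$ with $s/(2d)\le b_j(y)<s$. It is finite, and we have shown that $\nu(s)\ge\vartheta/(2d)-1$. Hence $\theta(s)\le2d(\nu(s)+1)<\infty$.

Integrate this over $s\in\,]2d\varepsilon,1]$ with respect to $\mathrm ds/s$. Each pair $(j,y)$ contributes at most $\ln(2d)$ to the integral of $\nu$. It contributes only if $b_j(y)>\varepsilon$, and there are at most $d\,t(\varepsilon)$ such pairs. Therefore

$$I(2d\varepsilon)\le2d^2\ln(2d)\,t(\varepsilon)+2d\ln(1/\varepsilon).\qquad\square$$

### C.2 THE UPPER BOUND

Let $P$ satisfy (3). Every $b_n$ vanishes on $A^{\rm c}$, so (2) gives $b_{n+1}\le c_P+P_Ab_n$ on $A$. Hence $b_{n+k}\le s+\|b_n\|P_A^k1$ on $A$. By Markov's inequality, $P_A^k1(x)\le\mathrm E_P(\tau\mid X_0=x)/k$. Taking the infimum over $P$, we obtain

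$$\|b_{n+k}\|\le s+\|b_n\|\,\theta(s)/k.$$

So $\|b_n\|$ drops from at most $4s$ to at most $2s$ within $\lceil4\theta(s)\rceil\le5\theta(s)$ steps. With $J:=\lceil\log_2(1/\varepsilon)\rceil$, and since $\theta$ is non-increasing,

$$t(\varepsilon)\le5\sum_{j=1}^J\theta(2^{-j-1})\le\frac5{\ln2}\int_{2^{-J-2}}^{1/4}\frac{\theta(s)}s\,\mathrm ds\le8\,I(\varepsilon/8).\qquad\square$$

### C.3 COMBINING THE BOUNDS

*Proof of Theorem 9.* (i) If $A=\emptyset$, then $t_f(\varepsilon)=O(\ln(1/\varepsilon))$ and $I_{v,A}(\varepsilon)=\ln(1/\varepsilon)$. Otherwise, Theorem 6 shows that the positive sequences $\|v-\overline{\mathrm T}^nf\|$ and $\|b_n\|$ have a ratio that tends to one. So $t(K\varepsilon)\le t_f(\varepsilon)\le t(\varepsilon/K)$ for some $K\geq1$. Now apply Proposition 8, together with $I_{v,A}(\varepsilon)\ge\ln(1/\varepsilon)$.

(ii) Let $0\le v\le1$ be a fixed point and $A\neq\emptyset$ a recoverable set. The function $f:=(1+v-\mathbb I_A)/2$ lies between $0$ and $1$, and its error at time $n$ is $\|b_n\|/2$. So $t_{\rm mix}(\varepsilon)\ge t(2\varepsilon)$. The constants in Proposition 8 depend only on $d$, which proves one of the two inequalities.

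For the other, take $0\le f\le1$ and $n\ge0$, and use the notation of Proposition 3. Let $\mathrm H$ belong to the fixed point $w_n$. Put $g:=w_n-\phi_n$ and $A:=\{x:g(x)>0\}$. Then $\mathrm H^kg$ decreases to $0$, and $s\mathbb I_A\le g\le\mathbb I_A$ for some $s\in\,]0,1]$. By (4),

$$s\,b_k\le\mathrm H^kg\le b_k.$$

So $b_k$ vanishes on $A^{\rm c}$ and tends to $0$, and $A$ is recoverable for $w_n$.

By (1), $\overline{\mathrm T}^{2n}f\ge\phi_n-(1-\delta)^{\lfloor n/N\rfloor}$. Applying $\overline{\mathrm T}^k$ and Proposition 3 gives

$$\overline{\mathrm T}^{2n+k}f\ge w_n-b_k-(1-\delta)^{\lfloor n/N\rfloor}\ge\overline{\mathrm T}^\infty f-b_k-\omega_n-(1-\delta)^{\lfloor n/N\rfloor}.$$

Theorem 2 gives $\overline{\mathrm T}^{2n+k}f\le\overline{\mathrm T}^\infty f+\omega_n$. Choose $n=O(\ln(1/\varepsilon))$, independently of $f$, such that $\omega_n+(1-\delta)^{\lfloor n/N\rfloor}\le\varepsilon/2$. Proposition 8 then yields

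$$t_f(\varepsilon)\le2n+8\,I_{w_n,A}(\varepsilon/16),$$

which also holds if $A=\emptyset$. Take the supremum over $f$. □

## D PROOFS REGARDING THE CONSEQUENCES

*Proof of Theorem 10.* (i) Assume the condition, and let $f$ have limit $v$ and slow set $A$. Let $P$ have free rows with the largest possible supports. Then $P_A$ has spectral radius less than one, and $b_n\le P_A^n1$ on $A$. By Theorem 6, $A=\emptyset$, so the error is geometrically small.

Conversely, suppose that the path condition fails for some $v$ and $A$. Then no free edge leaves some class $B\subseteq A$. By Lemma 15, for each $\lambda\in\,]0,1[$ there is an $s>0$ with $b_n\ge s(1-\lambda)^n\mathbb I_B$ for all $n$. So the error of $v-\mathbb I_A$ is not geometrically small.

Finally, suppose that a maximal end component $C$ has period $r>1$. Let $C_0,\dots,C_{r-1}$ be its cyclic classes, and put $f:=\mathbb I_{C_0}$ and $v:=\overline{\mathrm T}^\infty f$. Since $\overline{\mathrm T}^{rn}f=1$ on $C_0$, we have $v=1$ on $C$, and $u_0:=v-f\ge0$.

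No free edge leaves the set where $v=1$, so this set contains a closed strongly connected component $B$ of the graph of free edges. This $B$ is an end component. There are two cases.

- If $B\cap C=\emptyset$, then $u_0\ge\mathbb I_B$, and Lemma 15 applies as before.
- Otherwise $B\subseteq C$ by maximality, and $B\supseteq C$ because the rows of $P_C$ are free. So every free $q$ at a state of $C_i$ is concentrated on $C$, and hence on $C_{i+1}$, with indices modulo $r$. Lemma 15 gives $\mathrm H(s\mathbb I_{C_{i+1}})\ge(1-\lambda)s\mathbb I_{C_i}$ for small $s$. Also, $u_0\ge\mathbb I_{C_1}$.

In both cases, for each $\lambda\in\,]0,1[$ there is an $s>0$ with $\|\mathrm H^nu_0\|\ge s(1-\lambda)^n$ for all $n$. So the error of $f$ is not geometrically small.

(ii) Sufficiency follows from Theorem 9(ii). If $t_{\rm mix}(\varepsilon)=O(\ln(1/\varepsilon))$, then $\overline{\mathrm T}$ is aperiodic by (i). Theorem 9(ii) gives a single $K$ such that, for all $v$, $A$, $s$ and all small $\varepsilon$,

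$$\theta_{v,A}(s)\ln(s/\varepsilon)\le I_{v,A}(\varepsilon)\le K\ln(1/\varepsilon).$$

Letting $\varepsilon\to0$ gives $\theta_{v,A}(s)\le K$. □

For Theorem 11 we use two standard facts [Bochnak et al., 1998]. A set defined from semialgebraic sets by a first-order formula is semialgebraic. A positive semialgebraic function $\psi$ of a large variable $t$ satisfies $\psi(t)\sim ct^{-\gamma}$ and $t\psi'(t)/\psi(t)\to-\gamma$, for some $c>0$ and rational $\gamma$.

*Proof of Theorem 11.* (i) Replacing $\overline{\mathrm T}$ by $\overline{\mathrm T}^p$ and $f$ by $\overline{\mathrm T}^if$, we may assume aperiodicity. The operator $\mathrm H$ is semialgebraic. By Theorem 6, it suffices to prove a power law for $b_n$ on the slow set $A$.

For $\lambda\in\,]0,1[^A$, let $\psi[\lambda]$ be the pointwise supremum of all $g$ such that

$$0\le g\le\mathbb I_A\quad\text{and}\quad\mathrm Hg(x)\ge(1-\lambda_x)g(x)\text{ for all }x\in A.\tag{6}$$

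By monotonicity, $\psi[\lambda]$ itself satisfies (6). It is semialgebraic and non-decreasing in $\lambda$. It is positive on $A$, because $b_n$ satisfies (6) for large $n$.

As a constant vector $\lambda$ decreases to $0$, $\psi[\lambda]$ decreases to some $g\le\mathbb I_A$ with $\mathrm Hg\ge g$. Then $g\le b_n$ for all $n$, so $g=0$. For small $\lambda$ we thus have $\psi[\lambda]<1$, and then

$$\mathrm H\psi[\lambda](x)=(1-\lambda_x)\psi[\lambda](x)\quad\text{for all }x\in A.\tag{7}$$

Indeed, if the inequality were strict at $x$, that coordinate could be increased without violating (6).

For the constant vector $1/t$, the function $\psi[1/t](x)$ is asymptotic to a positive multiple of $t^{-\gamma_x}$, with $\gamma_x>0$ rational. Put $\chi_t:=\psi[(\gamma_x/t)_{x\in A}]$. It lies between $\psi[\min\gamma/t]$ and $\psi[\max\gamma/t]$. Hence $\chi_t(x)\sim a_xt^{-\gamma_x}$ for some $a_x>0$. For $\kappa>0$, (7) and the second fact above give

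$$\frac{\mathrm H\chi_{\kappa n}(x)}{\chi_{\kappa n}(x)}=1-\frac{\gamma_x}{\kappa n},\qquad\frac{\chi_{\kappa(n+1)}(x)}{\chi_{\kappa n}(x)}=1-\frac{\gamma_x}n+o\Big(\frac1n\Big).$$

If $\kappa>1$, then $\mathrm H\chi_{\kappa n}\ge\chi_{\kappa(n+1)}$ from some $n_0$ on. Since $b_0\ge\chi_{\kappa n_0}$, we get $b_n\ge\chi_{\kappa(n_0+n)}$ for all $n$.

If $\kappa<1$, then $\mathrm H\chi_{\kappa n}\le\chi_{\kappa(n+1)}$ from some $n_0$ on. Choosing $j$ with $b_j\le\chi_{\kappa n_0}$, we get $b_{j+n}\le\chi_{\kappa(n_0+n)}$ for all $n$.

Letting $\kappa\to1$ from both sides proves that $b_n(x)\sim a_xn^{-\gamma_x}$.

(ii) We may again assume aperiodicity. Let $\theta^*(s):=\sup_{v,A}\theta_{v,A}(s)$, over the pairs in Theorem 9(ii). For $\varepsilon\le\frac12$,

$$\theta^*(2\varepsilon)\ln2\le\sup_{v,A}I_{v,A}(\varepsilon)\le\int_\varepsilon^1\frac{\theta^*(s)}s\,\mathrm ds.$$

So $\theta^*$ is finite, by Theorem 9(ii). It is semialgebraic, because recoverability is a first-order condition and finite expected exit times and costs are the solutions of linear systems. Thus $\theta^*(s)\sim cs^{-\sigma}$ as $s\to0$, for some $c>0$ and rational $\sigma\ge0$.

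If $\sigma=0$, Theorem 9(ii) shows that the worst-case error is geometrically small. Otherwise it gives $t_{\rm mix}(\varepsilon)=\Theta(\varepsilon^{-\sigma})$, which is the assertion with $\gamma=1/\sigma$. □

*Proof of Theorem 12.* The iterates of $\mathrm F$ converge [Akian and Gaubert, 2003, Theorem 1.1]. For a fixed point $v$, $\mathrm H$ is a deficit operator, and the matrices with free rows form the subdifferential of $\mathrm F$ at $v$.

By Corollary 2.6 of Akian and Gaubert [2003], every recurrent class of such a matrix lies in a critical class, and one such matrix has the critical graph as the graph of its recurrent classes. With cyclicity one, this gives (AP). The proofs of the listed results use only that $\mathrm H$ is a deficit operator satisfying (AP) and, for Theorem 11(i), that it is semialgebraic. □
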